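# When Partial Matching Removes the Horizon: Minimax Trial Size for Shared Treatment Rules under Known Stage Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Stage-aware learning seeks to escape the curse of full-matching in dynamic treatment regimes by using patients who follow a regime at only some of the $T$ stages. We determine how far this idea can go when the investigator designs the trial. We consider binary treatments, one decision rule shared by all stages, arbitrary unknown dynamics, and a single bounded total reward. We assume that known importance scores, summing to one, bound the loss from each departure from the target rule. The learned policy may lie outside the rule class.

For every class we define a *matching capacity*, which involves neither $T$ nor the dynamics. When it is finite, the horizon is long and the target regret is $\varepsilon\le1/6$, it equals the minimax number of patients in an adaptive trial. This holds up to a shift of order $\tau$ in the accuracy, for any small $\tau$, and factors polynomial in $1/\tau$ and in the logarithm of the capacity.

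With equal scores and $\varepsilon<1/2$, exactly three behaviors occur. If the class has finite Littlestone dimension $L$, a fixed design with $(C/\varepsilon)^{L+3}$ patients suffices at every horizon. If $L$ is infinite but the VC dimension is finite, as for a single threshold, the minimax size is $\exp\{T\,\mathrm{kl}(\varepsilon,1/2)+O(\log T)\}$. Otherwise no finite trial suffices.

## 1. Introduction

A dynamic treatment regime (DTR) chooses each treatment in light of the patient's evolving condition. Value-search methods are attractive because they need no model for the outcome (Zhao et al., 2015). Their weakness is that an inverse probability weighted estimator (IPWE) uses a patient only if all $T$ treatments agree with the regime. Under uniform randomization, this happens with probability $2^{-T}$.

Ye, Zhou, Zhu and Qu (2023) call this the *curse of full-matching*. They observe that a patient with a few mismatches usually has a similar outcome and should not be discarded. They propose a $k$-IPWE, which uses patients with exactly $k$ matches, and stage importance scores, which describe how much each mismatch matters. They also raise the extension to rules shared over many stages. Their finite-sample bound, however, contains the factor $c_0^{-T}$, where $c_0\le1/2$ is a lower bound on the propensities. The motivating question therefore remains: *if mismatches are cheap, how many patients does it take to learn a good regime?*

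We answer this question for shared rules and binary treatments, in trials designed by the investigator. We assume that a departure from the target rule at stage $t$ costs at most a known score $\omega_t$, where $\sum_t\omega_t=1$. We make no Markov, mixing or outcome-model assumption, and we allow the learned policy to lie outside the class. There are three contributions.

First, we characterize the minimax trial size by one combinatorial quantity, the matching capacity. Theorem 1 gives a lower bound for every class and every adaptive trial. It also gives a nearly matching upper bound whenever the capacity is finite and the horizon is long. The upper bound depends on neither the horizon nor the cardinality of the class.

Second, we identify exactly when partial matching removes the horizon. For equal scores and regret $\varepsilon<1/2$, Theorem 2 gives the following trichotomy, where $\mathrm{kl}$ is the Bernoulli relative entropy.

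| Rule class | Minimax number of patients |
|---|---|
| Finite Littlestone dimension $L$ | at most $(C/\varepsilon)^{L+3}$ for all $T$ |
| Infinite Littlestone dimension, finite VC dimension | $\exp\{T\,\mathrm{kl}(\varepsilon,1/2)+O(\log T)\}$ |
| Infinite VC dimension | infinite |

The middle row contains threshold rules and linear rules. For these classes, uniform randomization with the $k$-IPWE is optimal among all adaptive trials, up to a polynomial in $T$.

Third, we show that knowing the scores matters. There is a class with $L\le2$ for which a bounded number of patients suffices when the scores are known, while order $\sqrt T$ patients are necessary when they are not.

Section 2 sets up the problem and reviews related work. Section 3 introduces the capacity and the designs. Section 4 states the results, Section 5 specifies the adaptive algorithm, and Section 6 discusses limitations. All proofs are in the Appendix.

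## 2. Background

### 2.1 Notation and Preliminary

A patient's record is $(X_1,A_1,\dots,X_T,A_T,R)$. The covariates $X_t$ lie in a countable set $\mathcal X$, such as $\mathbb Q^p$. The treatments $A_t$ lie in $\mathcal A=\{-1,1\}$, and $R\in[0,1]$ is the total reward. No immediate rewards are needed. Write $H_t=(X_1,A_1,\dots,X_t)$.

An *environment* specifies the law of $X_1$, of $X_{t+1}$ given $(H_t,A_t)$, and of $R$ given $(H_T,A_T)$. These laws are arbitrary and unknown. A *policy* $\sigma$ chooses $A_t$ from $H_t$ and its own randomness, and has value $V(\sigma)=\mathbb E^\sigma R$.

We are given a class $\mathcal F$ of at least two rules $f:\mathcal X\to\mathcal A$. We identify $f$ with the shared-parameter regime $A_t=f(X_t)$ (cf. Chakraborty et al., 2016). Logarithms are natural, and $C$ denotes a universal constant.

### 2.2 Stage Importance and Partial Matching

Fix scores $\omega_t\ge0$ with $\sum_t\omega_t=1$. Define the weighted mismatch of a record with $f$, and the effective number of stages, by
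$$
M(f)=\sum_{t=1}^T\omega_t\,\mathbb I\{A_t\ne f(X_t)\},\qquad T_\omega=\Big(\sum_{t=1}^T\omega_t^2\Big)^{-1}.
$$
Thus $1-M(f)$ is the weighted matching percentage of Ye et al. (2023). Equal scores give $T_\omega=T$.

For a target rule $f^*\in\mathcal F$, let $Q_t^*(h,a)$ be the expected total reward when treatment $a$ is given at history $h$ and $f^*$ is followed afterwards.

**Assumption 1 (Bounded Stage Importance).** For every $t$ and every stage-$t$ history $h$ with current covariate $x$,
$$
Q_t^*(h,f^*(x))-Q_t^*(h,-f^*(x))\le\omega_t .
$$

When $f^*$ is optimal, the left side is the regret function of Murphy (2003). In imitation learning, such a bound is called recoverability (Ross et al., 2011; Foster et al., 2024).

A bound $\mu\omega_t$ with $\mu>1$ reduces to Assumption 1 after dividing the reward and the target regret by $\mu$. For example, suppose $R$ averages $T$ stage rewards, and one departure changes the expected stage reward $s\ge0$ stages later by at most $\gamma^s$. Then $\omega_t=1/T$ and $\mu=1/(1-\gamma)$ will do.

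The performance difference identity (Kakade and Langford, 2002) converts matching into value.

**Lemma 1.** *Under Assumption 1, every policy $\sigma$ satisfies $V(f^*)-V(\sigma)\le\mathbb E^\sigma M(f^*)$.*

An *adaptive trial* knows $\mathcal F$ and $\omega$. It treats $n$ patients in turn, choosing each patient's policy from the earlier records, and then outputs a policy $\hat\sigma$. A *fixed design* treats all patients independently under one randomized policy. The *minimax trial size* $n^*(\varepsilon)$ is the least $n$ for which some adaptive trial achieves
$$
V(f^*)-\mathbb E\,V(\hat\sigma)\le\varepsilon
$$
for every environment and every $f^*\in\mathcal F$ satisfying Assumption 1. We do not require $f^*$ to be optimal.

### 2.3 Complexity of the Rule Class and Related Works

A tree of depth $\ell$ assigns a covariate $x(y_1,\dots,y_{i-1})$ to each sign sequence of length less than $\ell$. A class $\mathcal G$ *shatters* the tree if, for every $y\in\mathcal A^\ell$, some $f\in\mathcal G$ has $f(x(y_1,\dots,y_{i-1}))=y_i$ for all $i$. The *Littlestone dimension* $L(\mathcal G)$ is the supremum of the shattered depths, with $L(\emptyset)=-1$ (Littlestone, 1988). Write $L=L(\mathcal F)$, and let $d\le L$ be the VC dimension of $\mathcal F$.

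Rules that treat at most $s$ out of infinitely many patient categories have $L=s$. Thresholds on $\mathbb Q$ have $d=1$ and $L=\infty$.

For nonempty $\mathcal G$ with $L(\mathcal G)<\infty$, let $s_{\mathcal G}(x)$ be a label $y$ maximizing $L(\{f\in\mathcal G:f(x)=y\})$. This is Littlestone's standard optimal predictor. Set $s_\emptyset\equiv1$. The two labels cannot both retain the full dimension, so
$$
\mathcal G^x:=\{f\in\mathcal G:f(x)\ne s_{\mathcal G}(x)\}\quad\text{satisfies}\quad L(\mathcal G^x)\le L(\mathcal G)-1. \tag{1}
$$

The closest statistical work concerns policy learning without a value model, which goes back to Kearns et al. (1999). Jia et al. (2023) show that the spanning capacity of a class governs its sample complexity with a simulator, but not under online interaction. Li et al. (2026) determine the worst-case online rate, on the logarithmic scale, over finite classes of given size and spanning capacity. These results rest on exact agreement between policies and do not bound the cost of a mismatch. Imitation learning does exploit such a bound, but it observes the actions of $f^*$. Here only total rewards are observed.

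Our proofs borrow several ideas.

- The capacity is built from the good sets of Malliaris and Shelah (2014). The link between large good sets and finite Littlestone dimension is known; see Malliaris et al. (2025). Coregliano and Jeronimo (2026) give essentially tight worst-case bounds for the related regularity partitions.
- The lower bound treats mismatches as lies in a search game (Rivest et al., 1980). The questioner uses projected exponential weights (Herbster and Warmuth, 2001).
- Both upper bounds guess the mistakes of $s_{\mathcal G}$, following Ben-David et al. (2009). Our refinement step resembles the irreducibility argument of Ghazi et al. (2021).
- Random checkpoints come from label-efficient prediction (Cesa-Bianchi et al., 2005). Block et al. (2021) obtain horizon-free bounds of a similar form for fractional sequential covers.

## 3. Methodology

### 3.1 The Matching Capacity

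All distributions on $\mathcal F$ below have finite support. For $0<\eta<1/2$, call a distribution $q$ *$\eta$-good* if some rule $g:\mathcal X\to\mathcal A$ satisfies
$$
q\{f:f(x)\ne g(x)\}\le\eta\qquad\text{for every }x\in\mathcal X .
$$
The rule $g$ is then the majority vote of $q$. The *matching capacity* of $\mathcal F$ is
$$
N(\eta)=\sup_\nu\ \min\{B\ge1:\text{ some }\eta\text{-good }q\text{ satisfies }q\le B\nu\}, \tag{2}
$$
where $\nu$ ranges over distributions on $\mathcal F$. The minimum exists because point masses are good and the good distributions on the support of $\nu$ form a closed set.

In words, every prior contains a share $1/N(\eta)$ of rules that nearly agree at each covariate. Suppose a patient is treated by their majority vote. Whatever covariates arise, that patient has average mismatch at most $\eta$ with these rules. One treatment arm can therefore stand in for many of them.

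### 3.2 Consensus Elimination

This observation suggests an adaptive trial. For a finite class, take $\nu$ uniform on the rules not yet represented. Treat a batch of patients by the majority vote of a good $q\le N(\eta)\nu$. Then discard every rule whose observed mismatch is at most slightly above $\eta$. Each batch discards a fixed fraction of the remaining rules. When $f^*$ is discarded, Lemma 1 shows that the current vote is nearly as good as $f^*$. It then suffices to return the vote with the best observed reward.

For an infinite class there is no uniform prior. Algorithm 1 in Section 5 instead maintains a weighted list of subclasses and measures progress by their Littlestone dimensions. It returns a deterministic shared rule.

### 3.3 Checkpoint Matching

When $L<\infty$, a fixed design also removes the horizon. It requires a match only at a few stages, sampled according to their importance. Set
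$$
\eta=\varepsilon/4,\qquad p_t=\min\{1,L\omega_t/\eta\},\qquad m=\lceil3L/\eta\rceil .
$$
Treat each patient as follows.

1. Draw independent coins $C_t\sim\mathrm{Bernoulli}(p_t)$. The first $m$ stages with $C_t=1$, or all of them if there are fewer, are the *checkpoints*.
2. Independently draw $S$ uniformly from the subsets of $\{1,\dots,m\}$ of size at most $L$.
3. Start with $\mathcal G=\mathcal F$. If stage $t$ is the $i$th checkpoint for some $i\in S$, give $-s_{\mathcal G}(X_t)$ and replace $\mathcal G$ by $\mathcal G^{X_t}$. Call this an *override*. At every other stage give $s_{\mathcal G}(X_t)$.

Let $E_f$ be the event that $A_t=f(X_t)$ at every checkpoint and that no element of $S$ exceeds the number of checkpoints. The estimator is
$$
\hat f\in\arg\max_{f\in\mathcal F}\ \sum_{i=1}^nR_i\,\mathbb I\{E_f\text{ holds for patient }i\}. \tag{3}
$$
The output is $\sigma_{\hat f}$. Here the policy $\sigma_f$ draws checkpoints in the same way, and overrides at exactly those checkpoints where $s_{\mathcal G}(X_t)\ne f(X_t)$.

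### 3.4 Uniform Randomization with the $k$-IPWE

When $L=\infty$, we randomize every treatment uniformly. Set $k=T-\lfloor\varepsilon T\rfloor+1$, for $T\ge1/\varepsilon$, and let $E_f$ be the event that exactly $k$ treatments agree with $f$. Then (3) maximizes the $k$-IPWE of Ye et al. (2023). The output is again $\sigma_{\hat f}$, where now $\sigma_f$ follows $f$ except on a uniformly random set of $T-k$ stages, at which it gives the opposite treatment.

## 4. Theoretical Results

### 4.1 Minimax trial size

**Theorem 1.** *Fix a class $\mathcal F$, a horizon $T$, known scores $\omega$, and $0<\varepsilon<1/2$. Under Assumption 1:*

*(a) If $\tau>0$ and $\varepsilon+2\tau<1/2$, then*
$$
n^*(\varepsilon)+1\ \ge\ \tau\min\big\{N(\varepsilon+2\tau),\ \exp(2\tau^2T_\omega)\big\}.
$$
*This holds even if the covariate dynamics are deterministic and known, the reward is noise-free, and $f^*$ is optimal among all policies.*

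*(b) If $L<\infty$, $0<\tau<\varepsilon/5$ and $N=N(\varepsilon-5\tau)$, then*
$$
n^*(\varepsilon)\ \le\ C\,N L\,\tau^{-3}\log^2(NL/\tau),
$$
*and Algorithm 1 achieves this bound.*

To compare the two bounds, we relate the capacity to the dimension.

**Proposition 1.** *Let $0<\eta<1/2$.*

*(a) If $L<\infty$, then $N(\eta)\le\eta^{-L}$.*

*(b) If $L=\infty$, then $N(\eta)=\infty$.*

*(c) If $L<\infty$, $r\ge1$ is an integer and $\eta<1/(4r+2)$, then*
$$
\log N(\eta)\ge L^{r/(r+1)}/80-\log(6r+3).
$$

Parts (a) and (b) are the standard arguments for good sets. Part (c) uses a random construction in the spirit of tree codes (Schulman, 1996). With $r=1$, it shows that the factor $L$ in Theorem 1(b) is at most polylogarithmic in $N$.

**Corollary 1.** *Suppose Assumption 1 holds with known scores, and $L<\infty$.*

*(a) Let $\varepsilon\le1/6$ and $0<\tau<\varepsilon/5$, and suppose $2\tau^2T_\omega\ge\log N(\varepsilon+2\tau)$. Then*
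$$
\tau N(\varepsilon+2\tau)-1\ \le\ n^*(\varepsilon)\ \le\ \frac{C\,N(\varepsilon-5\tau)}{\tau^{3}}\,\log^4\frac{N(\varepsilon-5\tau)}{\tau}.
$$

*(b) If $r\ge1$ is an integer and $\varepsilon\le1/(24r)$, then*
$$
n^*(\varepsilon)+1\ \ge\ \frac1{216r^2}\exp\Big(\min\Big\{\frac{L^{r/(r+1)}}{80},\ \frac{T_\omega}{288r^2}\Big\}\Big).
$$

Part (a) applies to each individual class. Within its factors and its shift in accuracy, arbitrary unknown stochastic dynamics are no harder than the worst known deterministic dynamics.

### 4.2 Growth in the number of stages

**Theorem 2.** *Fix a class $\mathcal F$ and $0<\varepsilon<1/2$. Under Assumption 1 with known scores:*

*(a) If $L<\infty$, then $n^*(\varepsilon)\le(C/\varepsilon)^{L+3}$ for every $T$ and $\omega$. Checkpoint matching achieves this bound.*

*(b) If $L=\infty$, $d<\infty$ and $\omega_t=1/T$, then as $T\to\infty$,*
$$
\log n^*(\varepsilon)=T\,\mathrm{kl}(\varepsilon,1/2)+O(\log T).
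$$
*The design of Section 3.4 achieves this rate. The implied constant may depend on $\varepsilon$ and $d$.*

*(c) If $d=\infty$, then $n^*(\varepsilon)=\infty$ for every $T$ and $\omega$.*

Thus partial matching removes the horizon if and only if $L<\infty$. By Corollary 1(b), the exponent $L$ in part (a) is nearly necessary for every class when the regret is small and the horizon is long.

No class has intermediate growth in $T$. For instance, learning one threshold to regret $0.1$ takes about $1.44^T$ patients in the worst case. Linear rules in any fixed dimension have the same exponential rate.

**Remark 1.** In the environments behind Theorems 1(a) and 2(b), $f^*$ also maximizes the expected reward at each history when future treatments are uniformly random. Indeed, the reward there is a nonincreasing function of $M(f^*)$, and future mismatches are fair coin flips. So the optimal treatment dominance condition of Ye et al. (2023) holds under uniform randomization, with ties allowed. The obstacle is the lack of data, and this condition does not remove it.

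### 4.3 Necessity of the importance scores

**Proposition 2.** *(a) There is a class with $L=1$ for which, without Assumption 1, expected regret $\varepsilon$ requires at least $(1-\varepsilon)T-1$ patients.*

*(b) There is a class with $L\le2$ with the following property for every $T=p^2$, $p$ prime. Suppose a trial is not given $\omega$, and achieves expected regret $1/8$ whenever Assumption 1 holds for some $\omega$. Then it uses at least $\sqrt T/8-1$ patients.*

The horizon-free guarantee therefore needs both the bound on the cost of mismatches and information about which stages carry that cost.

## 5. Implementation and Algorithm

Suppose $L<\infty$. With $\tau$ as in Theorem 1(b) and a large universal constant $C_0$, set $\eta=\varepsilon-5\tau$, $N=N(\eta)$, and
$$
m=\Big\lceil \frac{C_0}{\tau^{2}}\log\frac{NL}{\tau}\Big\rceil,\qquad \kappa=\frac{\tau}{6Nm},\qquad J=\Big\lfloor\frac{2NL}{\tau}\log\frac1\kappa\Big\rfloor+1 .
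$$

Call a nonempty $\mathcal G\subseteq\mathcal F$ *resolved* if some distribution $p_{\mathcal G}$ on $\mathcal G$ satisfies
$$
p_{\mathcal G}\{f:f(x)\ne s_{\mathcal G}(x)\}\le2\kappa\qquad\text{for all }x\in\mathcal X. \tag{4}
$$
If $\mathcal G$ is not resolved, the minimax theorem (F1) in the Appendix gives a finitely supported distribution $D_{\mathcal G}$ on $\mathcal X$ with
$$
D_{\mathcal G}\{x:f\in\mathcal G^x\}\ge\kappa\qquad\text{for all }f\in\mathcal G. \tag{5}
$$

**Algorithm 1 (Consensus Elimination).** Maintain a finite list of pairs $(\mathcal G,w)$, starting with $(\mathcal F,1)$. Pairs with an empty class are always dropped. For $j=1,\dots,J$, while the list is nonempty:

1. **Refine.** While some $(\mathcal G,w)$ is unresolved, replace it by the pairs $(\mathcal G^x,wD_{\mathcal G}(x))$, for $x$ in the support of $D_{\mathcal G}$.
2. **Vote.** Let $\nu$ be the mixture of the $p_{\mathcal G}$ with weights proportional to $w$. Choose an $\eta$-good $q\le N\nu$, and let $g_j$ be its majority vote.
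3. **Treat.** Treat $m$ patients by $g_j$ and record their mean reward $\bar R_j$. For patient $i$, independently draw a stage from $\omega$, and let $x_i$ be the covariate at that stage. For any rule $u$, put $\hat e_j(u)=m^{-1}\sum_i\mathbb I\{u(x_i)\ne g_j(x_i)\}$.
4. **Update.** For each pair $(\mathcal G,w)$ present before this step, add $(\mathcal G^{x_i},\kappa w)$ for $i=1,\dots,m$. Delete $(\mathcal G,w)$ itself if $\hat e_j(s_{\mathcal G})\le\eta+\tau$.

**Return** the $g_j$ with the largest $\bar R_j$.

Step 1 terminates because each replacement lowers the dimension by (1), and a class with one rule is resolved.

## 6. Discussion

For shared rules and known importance scores, the benefit of partial matching is determined by the rule class. It either removes the horizon entirely or leaves an exponential cost whose rate is the same for all classes of finite VC dimension.

Several limitations remain. The upper bounds use designs chosen by the investigator, so they do not apply to an arbitrary observational study. The outputs need not belong to $\mathcal F$, and those of the two fixed designs are randomized. We make no claim of computational efficiency. The exponential lower bound uses covariates that respond to past treatments at a very fine scale, and restrictions on the covariate process may lower the cost. Finally, Proposition 2(b) shows that unknown scores change the answer, but we have not characterized the trial size in that case.

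## Appendix A. Theoretical proof

Besides standard concentration and empirical process inequalities (Boucheron et al., 2005), we use three published results.

**(F1) Minimax theorem** (Hanneke et al., 2021). Let $u:\mathcal G\times\mathcal X\to\{0,1\}$, and suppose $\{u(f,\cdot):f\in\mathcal G\}$ has finite Littlestone dimension. Then
$$
\inf_p\sup_x\mathbb E_{f\sim p}u(f,x)=\sup_D\inf_f\mathbb E_{x\sim D}u(f,x),
$$
where $p$ and $D$ range over finitely supported distributions. For $u(f,x)=\mathbb I\{f(x)\ne s_{\mathcal G}(x)\}$ and unresolved $\mathcal G$, the common value is at least $2\kappa$. This gives (5).

**(F2) Threshold theorem** (due to Shelah; see Alon et al., 2019). If $L=\infty$, then for every $\ell$ there are $f_1,\dots,f_\ell\in\mathcal F$ and $x_1,\dots,x_\ell\in\mathcal X$ such that $f_i(x_j)=1$ if and only if $i\le j$.

**(F3) Projection inequality** (Csiszár, 1975). Let $\mathcal C$ be a nonempty closed convex set of distributions on a finite set, and let $\tilde q$ have full support. The minimizer $q'$ of $\mathrm{KL}(\cdot\|\tilde q)$ over $\mathcal C$ satisfies $\mathrm{KL}(u\|q')\le\mathrm{KL}(u\|\tilde q)$ for all $u\in\mathcal C$.

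### A.1 Proof of Lemma 1

Put $U_t=Q_t^*(H_t,f^*(X_t))$ and $U_{T+1}=R$. Then $\mathbb E^\sigma U_1=V(f^*)$ and $\mathbb E^\sigma U_{t+1}=\mathbb E^\sigma Q_t^*(H_t,A_t)$. Telescoping and applying Assumption 1,
$$
V(f^*)-V(\sigma)=\sum_t\mathbb E^\sigma\{U_t-Q_t^*(H_t,A_t)\}\le\mathbb E^\sigma M(f^*).\qquad\blacksquare
$$

### A.2 Proof of Theorem 1(a) - Lower bound

**Lemma 2.** *Let $\nu$ be a distribution on $\mathcal F$. Suppose environments $P_f$, for $f$ in its support, share the same deterministic covariate dynamics. Suppose that in $P_f$ the treatment sequence $a\in\mathcal A^T$ earns a deterministic reward $R_f(a)\in[0,\alpha]$, and that $V(f)=\alpha$. If $\nu\{f:R_f(a)>0\}\le1/B$ for every $a$, then any trial with expected regret at most $\varepsilon$ in each $P_f$ has*
$$
n+1\ge(1-\varepsilon/\alpha)B .
$$

*Proof.* Regard the deployment of $\hat\sigma$ as the treatment of patient $n+1$, and fix all randomness of the trial and of $\hat\sigma$. Consider the reference run in which every reward is zero. Its $n+1$ treatment sequences do not depend on $f$.

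For $f\sim\nu$, the probability that any of these sequences has $R_f>0$ is at most $(n+1)/B$. Outside that event, the run in $P_f$ coincides with the reference run, and the last patient earns zero. The regret averaged over $\nu$ is therefore at least $\alpha\{1-(n+1)/B\}$. ∎

Fix $\varepsilon<\alpha<\eta<1/2$, and define
$$
I(\alpha,\eta)=\sup_{\lambda>0}\Big\{-\lambda\alpha-\sum_t\log\big(1-\eta+\eta e^{-\lambda\omega_t}\big)\Big\}.
$$
We prove the more general bound
$$
n^*(\varepsilon)+1\ge(1-\varepsilon/\alpha)\min\{N(\eta),e^{I(\alpha,\eta)}\}. \tag{6}
$$

The bound is trivial if the minimum is $1$. Otherwise take any $B\ge1$ below the minimum. By (2), there is a prior $\nu$ such that the compact convex set $\mathcal C=\{q:q\le B\nu\}$ of distributions contains no $\eta$-good one. Choose $\lambda>0$ for which the expression in braces exceeds $\log B$.

*Covariate dynamics.* Put $q_1=\nu$. Given $q_t\in\mathcal C$, which is not good, choose $x_t$ at which both labels have $q_t$-mass greater than $\eta$. After treatment $a_t$, set
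$$
\ell_t(f)=\mathbb I\{f(x_t)\ne a_t\},\qquad \tilde q_t(f)=q_t(f)e^{-\lambda\omega_t\ell_t(f)}/Z_t ,
$$
where $Z_t$ is the normalizing constant. For either value of $a_t$,
$$
Z_t\le1-\eta+\eta e^{-\lambda\omega_t}.
$$
Let $q_{t+1}$ minimize $\mathrm{KL}(\cdot\|\tilde q_t)$ over $\mathcal C$. By (F3), every $u\in\mathcal C$ satisfies
$$
\mathrm{KL}(u\|q_{t+1})\le\mathrm{KL}(u\|q_t)+\lambda\omega_t\,\mathbb E_u\ell_t+\log Z_t. \tag{7}
$$
Taking $u=\nu$ shows inductively that each $q_t$ has the same support as $\nu$, so (F3) applies at every step. This construction defines $x_t$ as a function of $a_1,\dots,a_{t-1}$ alone.

*Each treatment sequence is close to few rules.* Fix $a\in\mathcal A^T$, and let $E=\{f:M(f)<\alpha\}$ along the resulting record. Suppose $\nu(E)\ge1/B$. Then $u=\nu(\cdot\mid E)$ belongs to $\mathcal C$, and $\mathrm{KL}(u\|\nu)\le\log B$. Summing (7) gives
$$
0\le\mathrm{KL}(u\|q_{T+1})\le\log B+\lambda\alpha+\sum_t\log Z_t<0,
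$$
a contradiction. Hence $\nu(E)<1/B$.

*Rewards.* Let $P_f$ have these dynamics and the reward $R=(\alpha-M(f))_+$. Following $f$ adds no further mismatch. With $f^*=f$, we therefore have
$$
Q_t^*(H_t,A_t)=\Big(\alpha-\sum_{s\le t}\omega_s\mathbb I\{A_s\ne f(X_s)\}\Big)_+ .
$$
Thus Assumption 1 holds, $V(f)=\alpha$, and $f$ is optimal among all policies. Lemma 2 applies, and letting $B$ increase to the minimum proves (6).

Hoeffding's lemma gives $\log(1-\eta+\eta e^{-s})\le-\eta s+s^2/8$. Therefore
$$
I(\alpha,\eta)\ge\sup_{\lambda>0}\Big\{\lambda(\eta-\alpha)-\frac{\lambda^2}{8T_\omega}\Big\}=2(\eta-\alpha)^2T_\omega .
$$
Take $\alpha=\varepsilon+\tau$ and $\eta=\varepsilon+2\tau$ in (6), and note that $1-\varepsilon/\alpha\ge\tau$. ∎

### A.3 Proof of Theorem 1(b) - Consensus elimination

The capacity $N$ is finite by Proposition 1(a). For the current list, define
$$
W=\sum_{(\mathcal G,w)}w,\qquad \Psi=\sum_{(\mathcal G,w):\,f^*\in\mathcal G}w\,\kappa^{L(\mathcal G)} .
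$$
Initially $W=1$ and $\Psi=\kappa^L$. At all times $\Psi\le W$.

*Refinement does not increase $W$ or decrease $\Psi$.* The claim for $W$ is immediate. Suppose $f^*\in\mathcal G$ and $(\mathcal G,w)$ is replaced. By (5), the new classes containing $f^*$ have total weight at least $\kappa w$. By (1), their dimensions are at most $L(\mathcal G)-1$. Together they contribute at least $w\kappa^{L(\mathcal G)}$ to $\Psi$.

*Every update shrinks $W$.* Fix the observed $x_1,\dots,x_m$. Since $q$ is good, $\mathbb E_{f\sim q}\hat e_j(f)\le\eta$. Markov's inequality and $q\le N\nu$ give
$$
\nu\{f:\hat e_j(f)\le\eta+\tau\}\ge\frac1N\cdot\frac{\tau}{\eta+\tau}\ge\frac\tau N .
$$
Generate $f\sim\nu$ by drawing a pair in proportion to its weight and then drawing $f\sim p_{\mathcal G}$. By (4), $f$ differs from $s_{\mathcal G}$ at some $x_i$ with probability at most $2\kappa m$. The deleted pairs therefore carry at least a fraction $\tau/N-2\kappa m$ of the weight. The added pairs have total weight at most $\kappa mW$. Hence the update multiplies $W$ by at most
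$$
1-\frac\tau N+3\kappa m=1-\frac{\tau}{2N}.
$$

*If $\hat e_j(f^*)>\eta+\tau$, the update does not decrease $\Psi$.* Let $f^*\in\mathcal G$. If $f^*$ agrees with $s_{\mathcal G}$ at every $x_i$, the pair $(\mathcal G,w)$ is kept. Otherwise $f^*\in\mathcal G^{x_i}$ for some $i$, and the corresponding new pair contributes at least $\kappa w\cdot\kappa^{L(\mathcal G)-1}$.

*Some round matches $f^*$.* Suppose $\hat e_j(f^*)>\eta+\tau$ in every round. Then $\Psi\ge\kappa^L$ throughout, so the list never empties and all $J$ rounds are run. At the end,
$$
\kappa^L\le\Psi\le W\le e^{-J\tau/(2N)}<\kappa^L,
$$
which is impossible. So on every run, some round has $\hat e_j(f^*)\le\eta+\tau$.

*Regret.* Given the past, $\hat e_j(f^*)$ and $\bar R_j$ are each an average of $m$ independent $[0,1]$-valued variables. Their means are $\mathbb E^{g_j}M(f^*)$ and $V(g_j)$. By Hoeffding's inequality, all these averages are within $\tau$ of their means except with probability $4Je^{-2m\tau^2}$. This is at most $\tau$ when $C_0$ is large, because $\log(1/\kappa)=O(\log(NL/\tau)+\log C_0)$.

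When all the averages are accurate, Lemma 1 shows that some $g_j$ has regret at most $\eta+2\tau$. The returned rule then has regret at most $\eta+4\tau$. Regret never exceeds $1$, so the expected regret is at most $\eta+5\tau=\varepsilon$. The number of patients is at most $Jm\le CNL\tau^{-3}\log^2(NL/\tau)$. ∎

### A.4 Proof of Proposition 1 and Corollary 1

**Part (a).** Start with $q=\nu$ and $\mathcal G=\mathcal F$. If $q$ is not good, choose $x$ at which both labels have mass greater than $\eta$. Condition $q$ on $\mathcal G^x$, and replace $\mathcal G$ by $\mathcal G^x$. Each step multiplies probabilities by at most $1/\eta$. By (1), there are at most $L$ steps.

**Part (b).** Take $\nu$ uniform on the $\ell$ rules from (F2), and let $q\le B\nu$ be good. The partial sums $q\{f_1,\dots,f_j\}=q\{f:f(x_j)=1\}$ rise from $0$ to $1$ and avoid the interval $(\eta,1-\eta)$. So $q$ has an atom of mass at least $1-2\eta$, and $B\ge(1-2\eta)\ell$. Since $\ell$ is arbitrary, $N(\eta)=\infty$.

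**Part (c).** Put
$$
b=\lceil L^{1/(r+1)}\rceil,\qquad h=\lfloor L/(16b)\rfloor,\qquad\theta=1/(4r+2).
$$
Then $L^{r/(r+1)}/32-1\le h\le b^r$. Since $\log(3/2)/32>1/80$, it suffices to prove $N(\eta)\ge\theta(3/2)^h$. We may assume $h\ge1$.

*A random family of rules.* Fix a shattered tree of depth $16bh$. Take an auxiliary complete binary tree of depth $h$, and give each non-root node an independent uniform word in $\mathcal A^{16b}$.

Concatenating the words from the root to a node $v$ defines a path in the shattered tree, and hence a sequence of covariate–label pairs. Call the last $16b$ of these pairs the *block* of $v$. For each leaf $z$, choose $f_z\in\mathcal F$ agreeing with all pairs on its path, as a function of that path only.

For a node $v$ off the path to $z$, let $\delta(z,v)\ge1$ be the number of edges from their last common ancestor to $v$. Call $z$ *clean* if the following holds for every such $v$ and every integer $w$ with $\delta(z,v)/b\le w\le\delta(z,v)$: the rule $f_z$ contradicts at least a quarter of the pairs in the last $w$ blocks on the path to $v$.

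*There are many clean leaves.* Condition on the words along the path to $z$, which fixes $f_z$. The labels in the $w$ blocks just described are independent fair signs, and each covariate is determined by the labels before it. So the number of contradicted pairs is $\mathrm{Binomial}(16bw,1/2)$. It falls below $4bw$ with probability at most $e^{-2bw}$.

For a fixed common ancestor, at most $2^{\delta-1}$ nodes $v$ have $\delta(z,v)=\delta$. The probability of any violation at that ancestor is thus at most
$$
\sum_{\delta\ge1}2^{\delta-1}\sum_{w\ge\delta/b}e^{-2bw}\le\sum_{\delta\ge1}\frac{2^{\delta-1}e^{-2\delta}}{1-e^{-2}}<\frac14 .
$$
Under the conditioning, violations at the $h$ different ancestors depend on disjoint sets of words and are independent. Hence $z$ is clean with probability at least $(3/4)^h$.

Fix a realization with at least $(3/2)^h$ clean leaves. Their rules are distinct, as one sees by taking $v$ to be another leaf. Let $\nu$ be uniform on these rules.

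*Every good distribution has a large atom.* Let $q\le B\nu$ be $\eta$-good, and view it as a distribution on clean leaves. Let $v$ be a deepest node whose subtree has $q$-mass at least $\theta$.

Every pair $(x,y)$ on the path to $v$ is satisfied with $q$-probability at least $\theta>\eta$. So $y$ is the majority label at $x$, and
$$
q\{f:f(x)\ne y\}\le\eta. \tag{8}
$$

Suppose $v$ is not a leaf. Its subtree then has mass less than $2\theta$, so the leaves outside it have mass greater than $1-2\theta=4r\theta$. Each such leaf has $b^i\le\delta(z,v)\le b^{i+1}$ for some $i\in\{0,\dots,r-1\}$. For one value of $i$, these leaves have mass greater than $4\theta$.

By cleanness, each of them contradicts at least a quarter of the pairs in the last $b^i$ blocks on the path to $v$. Some pair is therefore contradicted with probability greater than $\theta$, which violates (8). So $v$ is a leaf, $q$ has an atom of mass at least $\theta$, and $B\ge\theta(3/2)^h$. ∎

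**Corollary 1.** For part (a), Proposition 1(c) with $r=1$ gives $L\le\{80\log(9N(\eta))\}^2$ whenever $\eta<1/6$. Substitute this into Theorem 1(b). The lower bound is Theorem 1(a).

For part (b), note that $\theta\ge1/(6r)$, so $n^*(\varepsilon)\ge n^*(\theta/4)$. Apply Theorem 1(a) with both the regret and $\tau$ equal to $\theta/4$, and bound $N(3\theta/4)$ by Proposition 1(c). The constants follow from $\theta^2/8\ge1/(288r^2)$ and $4(4r+2)(6r+3)\le216r^2$. ∎

### A.5 Proof of Theorem 2 - Growth in the number of stages

Both fixed designs are analyzed through the following lemma.

**Lemma 3.** *Suppose a fixed design satisfies $\mathbb E[R\,\mathbb I(E_f)]=V(\sigma_f)/B$ for all $f\in\mathcal F$. Suppose also that $E_f$ depends on $f$ only through its values at no more than $\ell$ covariates of the record, selected without reference to $f$. Put*
$$
\Lambda=\log2+d\log(n\ell+1),\qquad\rho=8B\Lambda/n .
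$$
*If $\rho\le1$, the estimator (3) satisfies $V(\sigma_{f^*})-\mathbb E\,V(\sigma_{\hat f})\le4\sqrt\rho$.*

*Proof.* Let $u_f=R\,\mathbb I(E_f)$, so that $u_f^2\le u_f$ and $\mathbb Eu_f\le1/B$. Write $\mathbb P_n$ for the sample mean, and put $\Delta=\mathbb E\sup_f|\mathbb P_nu_f-\mathbb Eu_f|$.

By Sauer's lemma, the $u_f$ take at most $(n\ell+1)^d$ distinct vectors of values on the sample. Symmetrization, the maximal inequality for finitely many Rademacher sums, and Jensen's inequality give
$$
\Delta\le2\,\mathbb E\sqrt{\frac{2\Lambda}{n}\sup_f\mathbb P_nu_f^2}\le\sqrt{\frac{8\Lambda}{n}\Big(\frac1B+\Delta\Big)} .
$$
Thus $(B\Delta)^2\le\rho(1+B\Delta)$, and so $B\Delta\le\sqrt\rho+\rho\le2\sqrt\rho$. The expected loss from maximizing the sample criterion is at most $2B\Delta$. ∎

**Part (a).** Use the notation of Section 3.3. Since $m\le16L/\varepsilon$, the number of possible sets $S$ is
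$$
B=\sum_{i\le L}\binom mi\le(em/L)^L\le(16e/\varepsilon)^L .
$$

*Unbiasedness.* Represent the environment as a deterministic function of the treatments and an independent random seed. Fix the seed and the coins $C_t$, and run $\sigma_f$. Let $S_f$ be the set of checkpoint numbers at which it overrides. The current class always contains $f$, and each override lowers its dimension, so $|S_f|\le L$.

If $S=S_f$, the design reproduces this run and $E_f$ holds. Suppose instead that $S\ne S_f$ and that no element of $S$ exceeds the number of checkpoints. The two runs then agree until the first checkpoint at which $S$ and $S_f$ differ. There the design gives $-f(X_t)$, so $E_f$ fails. Hence $E_f=\{S=S_f\}$. Since $S$ is uniform and independent of the seed and coins,
$$
\mathbb E[R\,\mathbb I(E_f)]=V(\sigma_f)/B .
$$

*Mismatch of $\sigma_{f^*}$.* Let $D_t$ indicate that $s_{\mathcal G}(X_t)\ne f^*(X_t)$ at the start of stage $t$ and that fewer than $m$ checkpoints precede $t$. The coin $C_t$ is independent of $D_t$. The sum $\sum_tD_tC_t$ counts overrides and is at most $L$. Since $\omega_t(1-p_t)\le\eta p_t/L$,
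$$
\mathbb E\sum_t\omega_tD_t(1-C_t)\le\frac\eta L\,\mathbb E\sum_tD_tC_t\le\eta .
$$
A mismatch at stage $t$ requires either $D_t(1-C_t)=1$ or $\sum_sC_s\ge m$. Since $\sum_sp_s\le L/\eta$,
$$
\mathbb P\Big(\sum_sC_s\ge m\Big)\le3^{-m}\prod_s(1+2p_s)\le3^{-3L/\eta}e^{2L/\eta}\le e^{-1/\eta}\le\eta .
$$
By Lemma 1, $V(f^*)-V(\sigma_{f^*})\le2\eta=\varepsilon/2$.

*Sample size.* Apply Lemma 3 with $\ell=m$, $d\le L$ and $n=\lfloor(C/\varepsilon)^{L+3}\rfloor$. Then $\Lambda=O(L^2\log(C/\varepsilon))$, and
$$
\rho/\varepsilon^2=O\big(L^2(16e/C)^L\,C^{-3}\,\varepsilon\log(C/\varepsilon)\big).
$$
For a large universal $C$, this is at most $1/64$. Then $4\sqrt\rho\le\varepsilon/2$, and the total expected regret is at most $\varepsilon$.

**Part (b).** With equal scores, optimizing over $\lambda$ gives $I(\alpha,\eta)=T\,\mathrm{kl}(\alpha,\eta)$. By Proposition 1(b), $N(\eta)=\infty$ for all $\eta<1/2$. For large $T$, take $\alpha=\varepsilon+1/T$ in (6) and let $\eta\uparrow1/2$. This gives
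$$
n^*(\varepsilon)+1\ge T^{-1}\exp\{T\,\mathrm{kl}(\varepsilon+1/T,\,1/2)\}.
$$
Since $\mathrm{kl}(\cdot,1/2)$ is smooth near $\varepsilon$, this is the required lower bound.

For the upper bound, put $j=T-k=\lfloor\varepsilon T\rfloor-1$. For a set $S$ of $j$ stages, let $\sigma_{f,S}$ depart from $f$ exactly on $S$. Under uniform randomization,
$$
\mathbb E\big[R\,\mathbb I\{\text{the stages that mismatch }f\text{ are exactly }S\}\big]=2^{-T}V(\sigma_{f,S}).
$$
Summing over $S$ verifies the hypothesis of Lemma 3 with $\ell=T$ and
$$
B=2^T\Big/\binom Tj\le(T+1)\exp\{T\,\mathrm{kl}(j/T,1/2)\}.
$$
By Lemma 1, $\sigma_{f^*}$ has regret at most $j/T\le\varepsilon-1/T$.

Take $n=\lceil BT^4\rceil$. Since $B\le2^T$, we have $\Lambda=O(dT)$ and $\rho=O(d/T^3)$. Hence $4\sqrt\rho\le1/T$ for large $T$, and the expected regret is at most $\varepsilon$. Finally, $|j/T-\varepsilon|\le2/T$ gives $\log n\le T\,\mathrm{kl}(\varepsilon,1/2)+O(\log T)$.

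**Part (c).** Take a set of $\ell$ covariates on which $\mathcal F$ realizes all labelings. Draw $X_1$ uniformly from it, and let $X_t=X_1$ for all $t$. Let $f^*$ realize a uniformly random labeling, and set $R=1-M(f^*)$. Assumption 1 holds.

With probability at least $1-n/\ell$, a new patient's covariate did not appear in the trial. Its label is then independent of the data, and the expected mismatch is $1/2$. The average regret is thus at least $(1-n/\ell)/2$. For any $n$, this exceeds $\varepsilon$ once $\ell$ is large. ∎

### A.6 Proof of Proposition 2

**Part (a).** Let $\mathcal X=\mathbb N$, and let $f_i(x)=1$ exactly when $x=i$. This class has $L=1$. Set $X_t=t$, and take $\nu$ uniform on $f_1,\dots,f_T$. In $P_f$, let the reward be $1$ if all treatments match $f$, and $0$ otherwise. Each treatment sequence matches at most one of these rules, so Lemma 2 applies with $\alpha=1$ and $B=T$.

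**Part (b).** Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_p^2$ over all primes $p$. For each nonvertical line $\Gamma$ in one of these planes, let $f_\Gamma(x)=1$ exactly when $x\in\Gamma$. An online learner can predict $-1$ at every new point until it has seen two positive points, which determine the line. It makes at most two mistakes, so $L\le2$.

For $T=p^2$, let the covariates list $\mathbb F_p^2$ in a fixed order. Given $\Gamma$, spread half of the importance uniformly over the stages on $\Gamma$, and half uniformly over the other stages. Set $R=(1/4-M(f_\Gamma))_+$. As in Section A.2, Assumption 1 holds with these scores.

Fix a treatment sequence. Let $z$, $u$ and $v$ be the fractions of points receiving treatment $1$ in the whole plane, on $\Gamma$, and off $\Gamma$, respectively. Then
$$
M(f_\Gamma)=(1-u+v)/2,\qquad u-z=(1-1/p)(u-v).
$$
A positive reward requires $u-v>1/2$, and hence $u-z>1/4$.

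Now draw $\Gamma$ uniformly among the nonvertical lines of $\mathbb F_p^2$. Its points in different columns are uniform and pairwise independent. So $u$ has mean $z$ and variance at most $1/(4p)$. By Chebyshev's inequality, the reward is positive with probability at most $4/p$.

The trial is not given the scores, so its inputs do not depend on $\Gamma$. Lemma 2 with $\alpha=1/4$, $\varepsilon=1/8$ and $B=p/4$ gives $n+1\ge p/8$. ∎
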